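# What Two DC Iterations Minimize: A Dichotomy for Convexity-Preserving Regularizers with a Seminorm Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Least-squares models with DC-type (Difference-of-Convex) convexity-preserving regularizers can be solved by a DC algorithm, which has been observed to give good estimates after two iterations. We ask whether the stopped algorithm solves some regularized least-squares problem exactly. Suppose that it starts from zero, that the minuend is a seminorm, and that the subtrahend is minimized at the origin. We prove that there are only two possibilities. Either the second iterate always minimizes the model whose subtrahend is smoothed once more by the data term, or no data-independent regularizer, convex or not, makes it a global minimizer for all data. For the generalized minimax concave (GMC) model with its standard smoothing matrix, the dichotomy covers every iterate after the first. The first alternative then holds exactly when the Lasso solves the Dantzig selector problem for all data. The same theorem solves strictly convex Moreau-enhanced total variation denoising of one-dimensional signals in linear time. For large underdetermined Gaussian matrices of proportional dimensions, GMC falls under the second alternative with high probability. Nevertheless, for a fixed $s$-sparse signal in $\mathbb R^n$, order $s\log n$ Gaussian measurements and a regularization weight above the noise level, the second iterate is an exact GMC minimizer with high probability.**

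***Index Terms*—convexity-preserving models, DC programming, early stopping, Dantzig selector, proximal operators**

## I. Introduction

Convexity-preserving regularization reduces the bias of a convex penalty by subtracting a smooth convex function from it. Zhang and Yamada [1] collected such models, including those of [2]–[4], in the cost function

$$J(x):=\tfrac12\|y-Ax\|^2+\lambda\psi_1(x)-h(x),\qquad h(x):=\lambda(\psi_2\Box\phi)(Dx). \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $\lambda>0$, the kernels $\psi_1,\psi_2$ are convex, $D$ is a matrix, and $\phi$ is a smoothing function flat enough to keep $J$ convex. The standard instance has a single kernel $\psi_1=\psi_2=\psi$ and the subtrahend

$$h_\gamma(x):=\min_v\Big\{\lambda\psi(v)+\frac\gamma2\|A(x-v)\|^2\Big\}. \tag{2}$$

We write $J_\gamma$ for its cost, which is convex for $\gamma\le1$. The $l_1$-norm gives the GMC model [2]. Total variation with $A=I$ gives Moreau-enhanced total variation denoising [3].

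The DC algorithm of [1], started from zero, is

$$x_0=0,\qquad x_{k+1}\in\arg\min_x\ \tfrac12\|y-Ax\|^2+\lambda\psi_1(x)-\langle\nabla h(x_k),x\rangle. \tag{3}$$

The convergence theory of this and competing algorithms [1], [5], [6] describes their limits. However, the experiments of [1] lead to the suggestion of stopping at $x_2$. The estimator then in use is no longer the minimizer of (1). Is it the minimizer of anything?

Related results concern orthogonal designs or strong signals. Two Bregman iterations for the Lasso give firm thresholding when the design is orthogonal [7]. Firm thresholding is also an affine combination of two soft thresholdings, which led Suzuki and Yukawa [8] to study such combinations of proximal operators. For folded concave penalties, local linear approximation from a good initial estimate settles at the oracle estimator in two steps, provided the nonzero coefficients are large [9]. In the other direction, Gribonval and Nikolova [10] showed that certain shrinkage rules come from no penalty, because they are not gradient fields. To our knowledge, the question has not been studied for (3).

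In this paper we answer it when $\psi_1$ is a seminorm and $h$ is minimized at the origin. Theorem 1 shows that if $x_2$ minimizes any fixed regularized least-squares cost for all $y$, then it minimizes one explicit member of the class (1). It also characterizes when this happens. For the model (2), Theorem 2 treats every $k\ge2$: either $x_k$ always minimizes $J_{\gamma_k}$ for an explicit $\gamma_k<\gamma$, or no regularizer produces it. In the first case, a model with $\gamma<1$ is solved exactly by two iterations run with the parameter $\gamma/(1-\gamma)$. Section IV decides between the alternatives for $l_1$-type kernels with injective or large Gaussian matrices. It also proves that the two-iteration identity holds for typical sparse Gaussian data, with no lower bound on the nonzero coefficients.

The geometric conditions that we arrive at have appeared for other purposes. Yu [11] used one to decompose proximal operators. Another makes gradient flows agree with variational regularization [12], [13]. Diagonal dominance is known to make the Lasso agree with the Dantzig selector [14], [15]. The main work here is to prove that such conditions are forced by the mere existence of a regularizer.

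### *Notation*

The Euclidean norm is $\|\cdot\|$, infimal convolution is $\Box$, and $F^*$ is the conjugate of $F$. We use the standard properties of subdifferentials, proximal operators and Moreau envelopes in [16]. A minimizer of $\frac12\|y-Ax\|^2+t\psi_1(x)$ is denoted by $\hat x(t)$ and called a Lasso solution, whatever the seminorm $\psi_1$.

## II. The Stopped Algorithm in the Data Space

In this section, we rewrite (3) in terms of the fitted values $z_k:=Ax_k$. Replacing $\mathbb R^m$ by the range of $A$, and $y$ by its projection, we may assume that $A$ is onto.

### *A. Abstract Formulation*

We make two assumptions throughout.

**(A1)** $\psi_1$ is a seminorm.

**(A2)** $h=H\circ A$, where $H$ is convex, $H(0)=0$, $\nabla H(0)=0$, and $\nabla H$ is $\ell$-Lipschitz for some $\ell>0$.

Up to an additive constant, (A2) holds for every model that satisfies the hypotheses of [1, Props. 1 and 2] and whose $h$ is minimized at $0$, for example because $\psi_2$ and $\phi$ are even. Indeed, those propositions make $h$ differentiable and $\frac12\|A\cdot\|^2-h$ convex. Hence $0\le h(x)-h(0)\le\frac12\|Ax\|^2$, so the convex function $h$ is constant along $\ker A$. One can take $\ell=1$ by [16, Thm. 18.15]. We allow any $\ell$ so that (2) is covered for all $\gamma>0$.

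Define

$$f(z):=\min\{\lambda\psi_1(x):Ax=z\},\qquad C:=\{p: A^Tp\in\lambda\partial\psi_1(0)\}.$$

The set $C$ is compact, convex and symmetric, and $f$ is its support function. Let $P$ be the projection onto $C$, and let $Q:=I-P=\mathrm{Prox}_f$. The normal cone of $C$ at $p\in C$ is

$$N(p):=\{w:\langle p,w\rangle=f(w)\}=\{w:p\in\partial f(w)\}.$$

Every $y$ has a unique decomposition $y=w+p$ with $p\in C$ and $w\in N(p)$, namely $w=Qy$ and $p=Py$.

Call $x$ *minimal* if $\lambda\psi_1(x)=f(Ax)$. Then (3) says that $x_{k+1}$ is minimal and

$$z_{k+1}=Q\big(y+\nabla H(z_k)\big),\qquad z_0=0. \tag{4}$$

Thus $x_1$ is a Lasso solution, and each $z_k$ is a single-valued Lipschitz function of $y$.

**Definition 1.** The iterate $x_k$ is *variational* if there is a proper function $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that, for every $y$, some choice of $x_k$ globally minimizes $\frac12\|y-Ax\|^2+R(x)$.

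The function $R$ may depend on everything except $y$, and it need not be convex or continuous. If $x_k$ is variational, then $z_k$ is a continuous selection of subgradients of the finite convex function

$$\Phi(y):=\max_x\{\langle y,Ax\rangle-\tfrac12\|Ax\|^2-R(x)\}.$$

Hence $z_k=\nabla\Phi$, as in [10]. This is the only consequence of Definition 1 that we use.

Our candidate cost for $x_2$ is

$$\tilde J(x):=\tfrac12\|y-Ax\|^2+\lambda\psi_1(x)-\min_v\Big\{h(v)+\tfrac12\|A(x-v)\|^2\Big\}.$$

It is a convex model of the form (1), with second kernel $h/\lambda$. For $h=h_\gamma$, it equals $J_{\gamma/(1+\gamma)}$.

**Proposition 1.** Fix $y$, and let $w=Qy$ and $p=Py$. If $w+\nabla H(w)\in N(p)$, then $z_2=w+\nabla H(w)$, and every choice of $x_2$ minimizes $\tilde J$.

*Proof.* The decomposition $y+\nabla H(w)=(w+\nabla H(w))+p$ gives the formula for $z_2$. The convex function $\frac12\|y-z\|^2-(H\Box\frac12\|\cdot\|^2)(z)$ has gradient $\mathrm{Prox}_H(z)-y$, which equals $-p$ at $z_2$. Since $p\in\partial f(z_2)$ and $x_2$ is minimal, the claim follows. □

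### *B. Cone-Preserving Maps*

We say that a map $T$ *preserves the cones* if $T(N(p))\subset N(p)$ for every $p\in C$. For $T=\mathrm{Prox}_H$, this is the condition of [11].

**Lemma 1.** If one of $\nabla H$, $I+\nabla H$ and $\mathrm{Prox}_H$ preserves the cones, then all three do.

*Proof.* We first show that if a strongly monotone Lipschitz map $T$ preserves the cones, then so does $T^{-1}$. Let $u\in N(p)$. The operator $T+\partial f$ is maximally and strongly monotone, hence onto. So $u+p=Tu'+p'$ for some $u'\in N(p')$. Since $Tu'\in N(p')$, uniqueness of the decomposition gives $p'=p$ and $T^{-1}u=u'\in N(p)$.

This applies both to $I+t\nabla H$ and to its inverse $\mathrm{Prox}_{tH}$. The second and third properties are therefore equivalent. The first clearly implies the second.

Assume the third, and let $u\in N(p)$ and $t\ge1$. The contraction $v\mapsto\mathrm{Prox}_H(u/t+(1-1/t)v)$ maps $N(p)$ into itself, and its fixed point is $\mathrm{Prox}_{tH}(u)$. Thus $\mathrm{Prox}_{tH}$ preserves the cones, and so does $I+t\nabla H$. Divide by $t$ and let $t\to\infty$. □

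## III. The Dichotomy

### *A. A Potential for the Defect*

To each $y$ we attach

$$w=Qy,\quad p=Py,\quad q=\nabla H(w),\quad z=Q(y+q),\quad \eta:=z-w-q=p-P(y+q).$$

The defect $\eta$ vanishes exactly when the hypothesis of Proposition 1 holds. Since $w\in N(p)$, $z\in N(P(y+q))$ and $P$ is nonexpansive,

$$\langle\eta,w\rangle\ge0,\qquad\langle\eta,z\rangle\le0,\qquad\|\eta\|\le\min\{\ell\|w\|,\operatorname{diam}C\}. \tag{5}$$

**Lemma 2.** Let $\Omega$ be an open convex set containing $0$, and suppose that $z=\nabla\Phi(y)$ on $Q^{-1}(\Omega)$. Then there is a Lipschitz function $\Xi:\Omega\to\mathbb R$ with $\Xi(0)=0$ such that

$$\Xi(w)\le-\tfrac12\|\eta\|^2\quad\text{for every }y\in Q^{-1}(\Omega), \tag{6}$$

$$\nabla\Xi(w)=\nabla^2H(w)\,\eta\quad\text{for almost every }w\in\Omega. \tag{7}$$

In (7), $\eta$ is evaluated at $y=w+\nabla f(w)$.

*Proof.* Since $z=0$ on $C$, we may normalize $\Phi=0$ there. Put

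$$X(y):=\tfrac12\big(\|z\|^2-\|w+q\|^2\big)+\big(\tfrac12\|w\|^2+H(w)-\Phi(y)\big).$$

Because $w+q=z-\eta$, (5) bounds the first term by $-\frac12\|\eta\|^2$. For $0<t\le1$ we have $Q(p+tw)=tw$, so (5) also gives

$$\frac{d}{dt}\Phi(p+tw)\ge\langle tw+\nabla H(tw),w\rangle.$$

Integration shows that the second term is nonpositive. Hence $X\le-\frac12\|\eta\|^2$, and $X=0$ on $C$.

The function $\frac12\|Q\cdot\|^2$ has gradient $Q$. Along any Lipschitz curve in $Q^{-1}(\Omega)$, we therefore have almost everywhere

$$\dot X=\langle z,\dot y+\dot q\rangle-\langle w+q,\dot w+\dot q\rangle+\langle w+q,\dot w\rangle-\langle z,\dot y\rangle=\langle\eta,\dot q\rangle. \tag{8}$$

Take $y_0,y_1\in Q^{-1}(\Omega)$ and $\delta>0$. For $0\le t\le 1$, define

$$u_t:=(1-t)(w_0+\delta p_0)+t(w_1+\delta p_1),\qquad p_t:=P(u_t/\delta),\qquad w_t:=\delta Q(u_t/\delta).$$

Then $y_t:=w_t+p_t$ is a Lipschitz curve from $y_0$ to $y_1$, with $Qy_t=w_t$. The curve $w_t$ lies within $O(\delta)$ of the segment $[w_0,w_1]$, hence in $\Omega$ for small $\delta$. Its length is at most $\|u_1-u_0\|$. By (8), for any vector $\bar\eta$,

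$$|X(y_1)-X(y_0)-\langle\bar\eta,q_1-q_0\rangle|\le\ell\|w_1-w_0\|\,\limsup_{\delta\downarrow0}\ \sup_t\|\eta(y_t)-\bar\eta\|. \tag{9}$$

The map $Q$ is onto and $\eta$ is bounded. Taking $\bar\eta=0$ thus shows that $X=\Xi\circ Q$ for a Lipschitz function $\Xi$ on $\Omega$. This proves (6).

Suppose that $f$ and $\nabla H$ are differentiable at $w_0$, as is true almost everywhere. Then $\partial f(w)$ shrinks to $\{p_0\}$ as $w\to w_0$. With $\bar\eta=\eta(y_0)$, the right side of (9) is $o(\|w_1-w_0\|)$. This proves (7). □

### *B. The Second Iterate*

Let $\mathcal D(y):=\{x:A^T(y-Ax)\in\lambda\partial\psi_1(0)\}$. For the $l_1$-norm, this is the feasible set $\|A^T(y-Ax)\|_\infty\le\lambda$ of the Dantzig selector [14].

**Theorem 1.** Under (A1) and (A2), the following are equivalent for the algorithm (3).

(a) The iterate $x_2$ is variational.

(b) For every $y$, every choice of $x_2$ minimizes $\tilde J$.

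(c) $\nabla H$ preserves the cones.

(d) For every $y$, the Lasso solution $x_1$ minimizes $h$ over $\mathcal D(y)$.

*Proof.* Proposition 1 gives (c)⇒(b), and (b)⇒(a) is immediate. We have $A\mathcal D(y)=y-C$, and $w=y-p$ minimizes $H$ over $y-C$ exactly when $\nabla H(w)\in N(p)$. Thus (c)⇔(d).

Assume (a), and apply Lemma 2 with $\Omega=\mathbb R^m$. It suffices to prove $\Xi\ge0$. Then (6) gives $\eta\equiv0$, so $I+\nabla H$ preserves the cones, and Lemma 1 gives (c).

Fix $\varepsilon>0$ and make the bi-Lipschitz change of variables $\xi=\nabla H(w)+\varepsilon^2w$. Its inverse is $w=\nabla K(\xi)$, where

$$K(\xi):=\big(H+\tfrac{\varepsilon^2}{2}\|\cdot\|^2\big)^*(\xi)=\langle\nabla H(w),w\rangle-H(w)+\tfrac{\varepsilon^2}2\|w\|^2\ge0.$$

The function

$$G(\xi):=\Xi(w)+\varepsilon\ell\big(\tfrac12\|w\|^2+K(\xi)\big)$$

is locally Lipschitz. It is coercive because $\Xi$ is Lipschitz.

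For almost every $\xi$, the derivative of $w(\xi)$ in the direction $w$ is $d:=(\nabla^2H(w)+\varepsilon^2I)^{-1}w$. We have $\langle w,d\rangle\ge\varepsilon^2\|d\|^2$. By (7) and (5),

$$\begin{aligned}\langle\nabla G(\xi),w\rangle&=\langle\eta,w-\varepsilon^2d\rangle+\varepsilon\ell\big(\langle w,d\rangle+\|w\|^2\big)\\&\ge\varepsilon\ell\big(\|w\|^2-\varepsilon\|w\|\|d\|+\varepsilon^2\|d\|^2\big)\ \ge\ \tfrac12\varepsilon\ell\|w\|^2.\end{aligned}$$

Let $\xi_0$ minimize $G$, and suppose that $w_0:=w(\xi_0)\ne0$. Since $w(\xi)$ is continuous and $\nabla G$ is locally bounded, $\langle\nabla G,w_0\rangle\ge c>0$ almost everywhere near $\xi_0$. Fubini's theorem and continuity give $G(\xi_0-tw_0)\le G(\xi_0)-ct$ for small $t>0$, a contradiction.

Thus $\xi_0=0$ and $G\ge G(0)=0$. Letting $\varepsilon\downarrow0$ with $w$ fixed gives $\Xi(w)\ge0$. □

For example, let $A=I$ and $\psi_1=\|\cdot\|_1$. Since $\partial_jh$ is nondecreasing in the $j$th coordinate, (c) says precisely that $\partial_jh$ vanishes wherever that coordinate does. This holds whenever $h$ is invariant under sign changes of the coordinates, as for the isotropically smoothed capped-$l_1$ and $l_1-l_2$ penalties.

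### *C. All Iterates of the Single-Kernel Model*

For the model (2), we have $H=H_\gamma:=f\Box\frac\gamma2\|\cdot\|^2$ and $\nabla H_\gamma(z)=P(\gamma z)$. Set

$$\theta_1:=0,\qquad\theta_k:=\gamma+\dots+\gamma^{k-1},\qquad\gamma_k:=\frac{\theta_k}{1+\theta_k}.$$

**Theorem 2.** Let $\psi$ be a seminorm, and run (3) on the model (2). For any one $\gamma\in(0,1]$ and any one $k\ge2$, the following are equivalent.

(a) The iterate $x_k$ is variational.

(b) $P$ preserves the cones.

(c) For every $y$, the Lasso solution $x_1$ minimizes $\psi$ over $\mathcal D(y)$.

If they hold, then $x_k$ minimizes $J_{\gamma_k}$ for all $y$, all $\gamma\in(0,1]$ and all $k\ge2$. Moreover, for $\gamma\in(0,1)$, two iterations with the parameter $\gamma/(1-\gamma)$ give a minimizer $x$ of $J_\gamma$, and

$$Ax=\frac{A\hat x(\lambda)-\gamma A\hat x(\lambda/\gamma)}{1-\gamma}. \tag{10}$$

*Proof.* The identity $\mathrm{Prox}_{H_\gamma}(u)=\frac{u}{1+\gamma}+Q\big(\frac{\gamma u}{1+\gamma}\big)$, Lemma 1 and the limit $\gamma\to\infty$ show that

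$$P\text{ preserves the cones}\iff Q\text{ preserves the cones}. \tag{11}$$

*(b) implies (a) and the formulas.* Write $Q_t:=\mathrm{Prox}_{tf}=tQ(\cdot/t)$. Decompose $u=Q_tu+tp$ and $Q_tu=v+t'p'$, where $v=Q_{t'}Q_tu$. By (11), both $p$ and $p'$ belong to $\partial f(v)$. Therefore

$$Q_{t'}Q_t=Q_{t+t'}. \tag{12}$$

We show by induction that $z_k=w+P(\theta_kw)$, where $w=Qy$. This is true for $k=1$. Write $\theta=\theta_k$, $\theta'=\theta_{k+1}=\gamma(1+\theta)$ and $q'=P(\theta'w)$.

We claim that $P(\gamma z_k)=q'$. For $k=1$ this is immediate. Otherwise put $u=Q_{1/\theta'}w\in N(q')$ and $t=1/\theta-1/\theta'>0$. By (12), $P(\theta w)=\theta(w-Q_tu)$, while $q'=\theta'(w-u)$. Hence

$$\gamma z_k-q'=\gamma u+\gamma\theta(u-Q_tu)=\gamma u+\gamma\theta t\,P(u/t)\in N(q'),$$

which proves the claim. Since $w+q'\in N(Py)$, (4) gives $z_{k+1}=w+q'$.

Thus $z_k$ is the second fitted value for the parameter $\theta_k$. By Proposition 1, $x_k$ minimizes $J_{\gamma_k}$. The same proposition with $\theta=\gamma/(1-\gamma)$ gives a minimizer of $J_\gamma$. By (12), its fitted value is $w+P(\theta w)=(1+\theta)Qy-\theta Q_{1+1/\theta}y$, which is (10).

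*(a) implies (b).* The iteration (4) leaves the span of $C$ invariant, and (b) need only be checked on that span. We may therefore assume $0\in\operatorname{int}C$.

Put $\theta=\theta_k$. If $w=Qy$ satisfies $\theta_{k-1}w\in C$, induction gives $z_j=(1+\theta_j)w$ for $1\le j\le k-1$. Hence $z_k=Q(y+P(\theta w))$. Since $\theta>\theta_{k-1}$, this formula holds whenever $w$ lies in

$$\Omega:=\{w:\|Q(\theta w)\|<\varepsilon\},$$

provided $\varepsilon$ is small. Lemma 2 thus applies to $\Omega$ and $H_\theta$.

On $C/\theta$ we have $\eta=0$, so $\Xi=0$ there by (7). Since $P$ is constant along normal rays, $\nabla^2H_\theta(w)Q(\theta w)=0$ almost everywhere. Hence $\langle\nabla\Xi(w),Q(\theta w)\rangle=0$ almost everywhere in $\Omega$.

The flow of $\dot w=-Q(\theta w)/\theta$ is $\theta w_t=P(\theta w_0)+e^{-t}Q(\theta w_0)$. It stays in $\Omega$ and tends to $C/\theta$. Its time-$t$ maps are bi-Lipschitz, so $\Xi$ is constant on almost every trajectory by Fubini's theorem. By continuity, $\Xi=0$ on $\Omega$. Now (6) yields

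$$w+P(\theta w)\in N(p)\qquad\text{for all }p\in C,\ w\in N(p)\cap\Omega. \tag{13}$$

Fix $p\in C$, and let $\Pi$ be the projection onto $N(p)$. We claim that $\Pi C\subset C$. Suppose that $c\in C$ and $u:=\Pi c\notin C$. Choose $t\in(0,1]$ such that $d:=Q(tu)$ satisfies $0<\|d\|<\varepsilon$. By (13) with $w=tu/\theta$, we have $(1+1/\theta)tu-d\in N(p)$. The vector $c-u$ is orthogonal to $u$ and lies in the polar cone of $N(p)$, so $\langle d,c-u\rangle\ge0$. This gives the contradiction

$$f(d)\ge\langle d,tc\rangle\ge\langle d,tu\rangle=\|d\|^2+f(d).$$

Finally, let $u\in N(p)$. The point $\Pi Pu$ lies in $C$ and is no farther from $u$ than $Pu$ is. Hence $Pu=\Pi Pu\in N(p)$.

*(b) implies (c).* By Theorem 1, $Qy$ minimizes $H_\gamma$ over $y-C$ for every $\gamma>0$. Letting $\gamma\to\infty$ shows that it minimizes $f$ there, which is (c).

*(c) implies (b).* The optimality condition for (c) reads

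$$\partial f(w)\cap N(p)\ne\emptyset\qquad\text{whenever }w\in N(p). \tag{14}$$

Given $w$, take $p$ in the relative interior of $\partial f(w)$, and take $e$ in the intersection (14). Then $\langle e,\cdot\rangle$ equals $f(e)$ on all of $\partial f(w)$. Thus $e$ is the least-norm element of $\partial f(w)$, and $f(e)=\|e\|^2$. This is the eigenvector condition of [13], and we conclude by a gradient flow argument as in that work.

By [17, Ch. III], from every starting point there is a Lipschitz curve $u$ such that, almost everywhere, $e:=-\dot u$ is the least-norm element of $\partial f(u)$ and $\frac d{dt}f(u)=-\|e\|^2$. For any $p\in C$,

$$\frac d{dt}\big(f(u)-\langle p,u\rangle\big)=\langle p,e\rangle-f(e)\le0.$$

So the curve never leaves a cone $N(p)$ that it has entered. In particular, $-\dot u(t)\in\partial f(u(1))$ for almost all $t\le1$. Integration gives $u(1)=Qu(0)$. Hence $Q$ preserves the cones, and (11) gives (b). □

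At the convexity limit $\gamma=1$, we have $\gamma_k=1-1/k$. Under the conditions of Theorem 2, choosing the number of iterations is therefore the same as choosing the nonconvexity of the regularizer.

## IV. Applications to $l_1$-Type Kernels

### *A. Injective Measurement Matrices*

Diagonal dominance appears as a sufficient condition for related properties in [12], [15]. Here it is the exact criterion.

**Corollary 1.** Let $A$ be injective, and let $\psi=\|L\cdot\|_1$ with $L$ of full row rank. The conditions of Theorem 2 hold if and only if $\Gamma:=L(A^TA)^{-1}L^T$ satisfies $\Gamma_{ii}\ge\sum_{j\ne i}|\Gamma_{ij}|$ for every $i$.

*Proof.* After the reduction of Section II, $A$ is invertible. With $M=LA^{-1}$, we have $\Gamma=MM^T$ and $C=\{\lambda M^T\beta:\|\beta\|_\infty\le1\}$. Also, $w\in N(\lambda M^T\beta)$ exactly when $\beta\in\partial\|\cdot\|_1(Mw)$.

Suppose that $\Gamma$ is diagonally dominant, and write $Pw=\lambda M^T\beta$. If $(MQw)_i\ne0$, then $\beta_i$ is its sign, and $\beta_i(MPw)_i=\lambda\beta_i(\Gamma\beta)_i\ge0$. In every case, $(MPw)_i$ thus lies between $0$ and $(Mw)_i$. So $P$ preserves the cones.

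If dominance fails in row $i$, some sign vector $\beta$ has $\beta_i=1$ and $(\Gamma\beta)_i<0$. Let $w=\lambda M^T\beta+u$, where $Mu$ is a large positive multiple of the $i$th unit vector. Then $Pw=\lambda M^T\beta$ and $(MPw)_i<0<(Mw)_i$. No cone $N(p)$ contains both $w$ and $Pw$. □

Let $A=I$ and let $L$ take first differences. Then $\Gamma$ is tridiagonal with entries $-1,2,-1$. For $0<\gamma<1$, the Moreau-enhanced total variation estimate, which [3] computes iteratively, is therefore

$$\frac{\mathrm{tvd}(y;\lambda)-\gamma\,\mathrm{tvd}(y;\lambda/\gamma)}{1-\gamma},$$

where tvd is ordinary total variation denoising. Each term takes $O(n)$ operations [18].

For second differences and $n\ge5$, a row of $\Gamma$ contains $-4,6,-4$. In that model no iterate after the first is variational.

### *B. Gaussian Measurement Matrices*

From now on, $\psi=\|\cdot\|_1$, and $A$ has independent $\mathcal N(0,1/m)$ entries. Its columns are $a_j$, and $A_S$ is the submatrix with columns in $S$.

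**Corollary 2.** Let $n\to\infty$ with $m/n$ tending to a limit in $(0,1)$. With probability tending to one, $x_k$ is not variational for any $k\ge2$ and any $\gamma\in(0,1]$.

*Proof.* Let $S=\{1,\dots,s\}$ with $s=\lceil m^{2/3}\rceil$. Since $s=o(m)$, the dual certificate construction of [19] shows the following with probability tending to one. For every sign vector $\sigma$, there is a $p$ with $A_S^Tp=\lambda\sigma$ and $|\langle a_j,p\rangle|<\lambda$ for $j\notin S$.

For such a $p$, we have $A_S\sigma\in N(p)\subset\operatorname{range}A_S$. Condition (14) would then force $\lambda A_S(A_S^TA_S)^{-1}\sigma\in C$ for every $\sigma$. In particular,

$$\|(A_S^TA_S)^{-1}A_S^Ta_n\|_1\le1.$$

Given $A_S$, this vector is centered Gaussian with covariance $(A_S^TA_S)^{-1}/m$, and $\|A_S^TA_S-I\|\to0$ in probability. Its $l_1$-norm is therefore of order $s/\sqrt m\to\infty$. □

Corollary 2 concerns all data vectors at once. For data generated by a fixed sparse signal, the answer changes.

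**Theorem 3.** There is an absolute constant $c_0$ with the following property. Let $n\ge2$, $s\ge1$, and $y=Ax_\star+\epsilon$, where $x_\star$ is a fixed $s$-sparse vector and $\epsilon$ is fixed. Let $\theta,\lambda>0$ satisfy

$$m\ge c_0\big(s\log n+\theta s+\theta^2\log n\big),\qquad\lambda\ge c_0\|\epsilon\|\sqrt{(\log n)/m}.$$

With probability at least $1-1/n$, the second iterate of (3) with $h=h_\theta$ is the unique minimizer of $J_{\theta/(1+\theta)}$, and

$$x_2=(1+\theta)\,\hat x(\lambda)-\theta\,\hat x(\lambda+\lambda/\theta).$$

*Proof.* We use the support-restricted Lasso as in [20], and a leave-one-out comparison as in [21]. Put $\Delta=\lambda/\theta$, $\lambda'=\lambda+\Delta$ and $S=\operatorname{supp}x_\star$. For $t\in\{\lambda,\lambda'\}$, let $x(t)$ solve the Lasso restricted to $S$, and put

$$r(t):=y-Ax(t),\qquad b(t):=x(t)+A^Tr(t).$$

*Step 1: comparing the two Lasso solutions.* For each $j$, let $S_j=S\setminus\{j\}$, and let $\Pi_j$ project onto the range of $A_{S_j}$. Let $\rho_j(t)$ be the Lasso residual for the matrix $A_{S_j}$ and the data $y-x_{\star,j}a_j$. Both $\Pi_j$ and $\rho_j(t)$ are independent of $a_j$.

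Standard Gaussian, chi-square and singular value bounds [22] give, with probability at least $1-1/n$,

$$\sigma_{\min}(A_S)\ge\tfrac12,\qquad\kappa:=\max_j\Big(\big|\|a_j\|^2-1\big|+2\|\Pi_ja_j\|^2\Big)\le\frac1{8(1+\theta)},$$

$$|\langle a_j,\rho\rangle|\le c_1\|\rho\|\sqrt{(\log n)/m}\quad\text{for all }j\text{ and }\rho\in\{\rho_j(\lambda),\ \rho_j(\lambda'),\ \rho_j(\lambda)-\rho_j(\lambda')\}.$$

Here $c_1$ is absolute and $c_0$ is sufficiently large. We work on this event.

Since $\|A_{S_j}^T\rho_j(t)\|_\infty\le t$ and $(I-\Pi_j)\rho_j(t)=(I-\Pi_j)\epsilon$, we have $\|\rho_j(t)\|\le\|\epsilon\|+2t\sqrt s$. Let $u,u'$ be the solutions with residuals $\rho_j(\lambda),\rho_j(\lambda')$. Their optimality conditions give $\|A_{S_j}(u-u')\|^2\le\Delta\|u-u'\|_1$, so $\|\rho_j(\lambda)-\rho_j(\lambda')\|\le2\Delta\sqrt s$. For large $c_0$, it follows that

$$|\langle a_j,\rho_j(t)\rangle|\le t/2,\qquad|\langle a_j,\rho_j(\lambda)-\rho_j(\lambda')\rangle|\le\Delta/2. \tag{15}$$

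For $j\notin S$ we have $\rho_j(t)=r(t)$. Thus $x(t)$ is the unique unrestricted Lasso solution.

Put $\tau=x_{\star,j}-x_j(t)$. The residuals $r(t)$ and $\rho_j(t)$ are the projections onto $\{\rho:\|A_{S_j}^T\rho\|_\infty\le t\}$ of two points that differ by $\tau a_j$. This set is invariant under translations in $\ker\Pi_j$. Hence

$$r(t)-\rho_j(t)=\tau(I-\Pi_j)a_j+d,\qquad d=\Pi_jd,\quad\|d\|\le|\tau|\,\|\Pi_ja_j\|.$$

Consequently,

$$|b_j(t)-x_{\star,j}-\langle a_j,\rho_j(t)\rangle|\le\kappa|\tau|. \tag{16}$$

Since $|b_j(t)-x_j(t)|\le t$, (15) and (16) give $|\tau|\le3t/2+\kappa|\tau|$, and so $|\tau|\le2t$. Using $\lambda'=(1+\theta)\Delta$, we obtain

$$\|b(\lambda)-b(\lambda')\|_\infty\le\Delta/2+4\kappa\lambda'\le\Delta. \tag{17}$$

*Step 2: identifying the second iterate.* Write $x=x(\lambda)$ and $x'=x(\lambda')$. The vector $x(t)$ is the soft thresholding of $b(t)$ at level $t$, and $A^Tr(t)$ is its clipping to $[-t,t]$. By (17), each $x'_j$ lies between $0$ and $x_j$. Moreover, the entries of

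$$A^TA(x-x')=A^Tr(\lambda')-A^Tr(\lambda)$$

have modulus at most $\Delta$, and equal $\Delta\operatorname{sign}x'_j$ where $x'_j\ne0$.

Thus $x'$ attains the minimum defining $h_\theta(x)$, and $\nabla H_\theta(Ax)=\theta A(x-x')$. The vector $\bar x:=x+\theta(x-x')$ has the same signs as $x$. It is therefore minimal, and $A\bar x\in N(Py)$. Proposition 1 shows that $\bar x$ is a second iterate and minimizes $J_{\theta/(1+\theta)}$.

The fitted value of a minimizer is unique, because the cost is strongly convex in the data space when its parameter is below one. By (15), every minimal vector with fitted value $A\bar x$ is supported in $S$. Since $A_S$ is injective, that vector is $\bar x$. □

With $\theta=\gamma\le1$, Theorem 3 identifies the output of the two-iteration rule as the GMC minimizer for the parameter $\gamma/(1+\gamma)\le\frac12$. With $\theta=\gamma/(1-\gamma)$, it computes the GMC minimizer for any fixed $\gamma<1$ from two Lasso solutions. In both cases, order $s\log n$ measurements suffice.

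## V. Concluding Remarks

Under (A1) and (A2), we have determined when two DC iterations from zero define a regularized least-squares estimator, and we have identified its regularizer. For the single-kernel model, we have done so for every number of iterations.

The seminorm assumption cannot simply be dropped. For $n=1$, $A=1$ and $\lambda\psi_1(x)=h(x)=x^2/2$, the iterate $x_2=3y/4$ is variational, whereas $\tilde J$ is minimized at $2y/3$. We have not characterized the iterates $k\ge3$ for two different kernels. Theorem 3 concerns only the second iterate, and its constant has not been optimized.
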